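# A cube-root limit on improving the synchronization margin of networks with uncertain links near critical gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diwadkar and Vaidya gave a size-independent bound on the link noise under which a network of scalar slope-restricted agents synchronizes in mean square. We determine how far this bound can be raised as the coupling gain approaches an end of the noise-free synchronization window. The agents are unstable, and the link noises are independent with arbitrary distributions. If the nonlinearity may vary with the past, a case their proof also covers, the bound can be raised by at most a factor of order $N^{1/3}$ on any network of $N$ nodes. The same limit holds for one fixed nonlinearity when the critical Laplacian eigenvalue is simple and a disturbance of a link never returns at full amplitude. Explicit weighted networks attain the order $N^{1/3}$ at the lower end of the window, in both settings. For linear agents the factor can be of order $N$.

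---

How much noise the links of a network can carry before synchronization is lost depends on the agents, the graph and the noise statistics. Diwadkar and Vaidya [1] combined these into one scalar inequality, which sees the nominal graph through its extreme Laplacian eigenvalues. They used it to define a synchronization margin and to compare topologies. The inequality is only sufficient, so the true margin may be much larger.

Earlier work bounds the true margin from one side or treats linear dynamics. The master stability function [2] and its stochastic version [3] describe small perturbations of the synchronous state. Exact mean square criteria are known for linear systems with multiplicative noise [4], including consensus with link failures [5]. Li and Chen [6] gave an eigenvalue condition for linear agents and noted that its conservatism is unclear when the agents are unstable. For slope-restricted agents, the strongest global guarantees we know are the matrix Riccati conditions of [1,7]. Hindes, Jacquod and Schwartz [8] found that noise skewness and the third moment of the Fiedler vector affect desynchronization rates, in oscillator networks with additive noise.

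This paper has two objectives. The first is to limit every possible improvement of the margin near critical gain, by constructing noises and nonlinearities that destroy synchronization. The second is to show that this limit is reached, by a guarantee that exceeds the Riccati conditions by a factor of order $N^{1/3}$.

Three ideas are borrowed. Clipping skewed zero-mean noise creates a bias, as is known in stochastic optimization [9]. A destabilizing nonlinearity can be interpolated along a prescribed orbit, as in counterexamples to the Kalman conjecture [10]. Our Lyapunov function is modelled on Barabanov's extremal norm [11].

## Results

### Synchronization in Networks with Uncertain Links

Consider a connected undirected graph on $N$ nodes with weights $\mu_e>0$. For a link $e=(i,j)$, write $\ell_e=e_i-e_j$ and $\nabla_ez=z_i-z_j$. The network of [1] is

$$x_{t+1}=\big(aI-g(L+L_R(t))\big)x_t-\phi(x_t)+v_t,\qquad L=\sum_e\mu_e\ell_e\ell_e^\top,\quad L_R(t)=\sum_e\xi_e(t)\ell_e\ell_e^\top. \tag{1}$$

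We fix $a>1$ and $\delta>1$, and put $r=1/\delta$. The function $\phi$ acts on each coordinate. It is *admissible* if it is nondecreasing and $2r$-Lipschitz, with $\phi(0)=0$. The additive noise $v_t$ is white, independent of the links, and has variance $\omega^2$ at each node.

Every link is uncertain. The $\xi_e(t)$ are independent across links and i.i.d. in time, with mean zero. They have *dispersion at most* $\gamma$ if $\operatorname{Var}\xi_e\le\gamma\mu_e$ for all $e$.

**Mean Square Synchronization:** Let $\Pi$ be the projection onto $\mathbf 1^\perp$, and let $z_t=\Pi x_t$. The network is mean square synchronizing (MSS) if there are $K<\infty$ and $\beta_0<1$ such that
$$\mathbb E\|z_t\|^2\le K\beta_0^t\|z_0\|^2+K\omega^2$$
for all initial states.

**Critical Dispersions:** Let $\gamma_{\rm fix}$ be the supremum of the $\gamma$ for which (1) is MSS for every admissible $\phi$ and every noise of dispersion at most $\gamma$. Define $\gamma_{\rm lin}$ in the same way using only linear $\phi$. Define $\gamma_{\rm ad}$ by allowing *adapted* nonlinearities: an admissible $\phi_t$, common to all nodes, may be chosen using $x_t$ and the noise before time $t$.

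Let $\lambda_2$ and $\lambda_N$ be the smallest and largest positive eigenvalues of $L$. The margin of [1] is positive when the dispersion is below

$$\gamma_0=\min_{\lambda\in\{\lambda_2,\lambda_N\}}\frac{(1-r)^2-(a-r-g\lambda)^2}{2g^2\lambda}.$$

The proof in [1] uses only the slope bounds at the current step. Therefore
$$\gamma_0\le\gamma_{\rm ad}\le\gamma_{\rm fix}\le\gamma_{\rm lin}.$$

**Gain Window:** We have $\gamma_0>0$ exactly when
$$g_-:=\frac{a-1}{\lambda_2}<g<g_+:=\frac{a+1-2r}{\lambda_N}.$$
Outside this window, some linear agent fails to synchronize even without noise. We assume that the window is nonempty, that is, $\lambda_N/\lambda_2<\kappa:=(a+1-2r)/(a-1)$. The two ends are treated together, with the following notation.

| End | $g_*$ | $\lambda$ | slope $s$ | sign $\sigma$ |
|---|---|---|---|---|
| lower | $g_-$ | $\lambda_2$ | $a$ | $+1$ |
| upper | $g_+$ | $\lambda_N$ | $a-2r$ | $-1$ |

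Put $\varepsilon=\lambda|g-g_*|$ and $B=\sigma(sI-gL)$, and let $B_*$ be the value of $B$ at $g=g_*$. Then $B$ equals $1-\varepsilon$ on the $\lambda$-eigenspace. The other eigenvalues of $B_*$ on $\mathbf 1^\perp$ lie in $(-1,1)$. As $\varepsilon\to0$,

$$\gamma_0\sim\frac{(1-r)\varepsilon}{g_*^2\lambda}. \tag{2}$$

A large improvement is possible only near an end. Noise with variances $\gamma\mu_e$ gives $\mathbb E\|z_{t+1}\|^2\ge2g^2\gamma\lambda_2\,\mathbb E\|z_t\|^2$. Hence $\gamma_{\rm lin}/\gamma_0\le\kappa/((1-r)\varepsilon)$, with $\varepsilon$ the smaller of its two values. All limits below are taken as $g\to g_*$ inside the window, with the graph fixed.

### The Cube-Root Law

**Result 1 (Every Network):** *At either end of the window,*
$$\limsup\frac{\gamma_{\rm ad}}{\gamma_0}\le\frac{384\,\kappa^2}{r(1-r)}\,N^{1/3}.$$

To obtain this limit with a fixed nonlinearity, we need one more quantity. The *echo* of the graph at the given end is
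$$\max_e\ \sup_{j\ge1}\|B_*^j\ell_e\|_\infty .$$
It is the largest amplitude at which a unit disturbance of a link reappears. For a unit $\lambda$-eigenvector $u$, put $Q_p=\sum_e\mu_e|\nabla_eu|^p$.

**Result 2 (Fixed Nonlinearity):** *Suppose that $\lambda$ is simple and the echo is at most $\theta<1$. Then*
$$\limsup\frac{\gamma_{\rm fix}}{\gamma_0}\le C\,\mathcal I,\qquad \mathcal I:=\frac{\lambda\|u\|_\infty}{Q_3}\le\kappa N^{1/3},$$
*where $C$ depends only on $a$, $\delta$ and $\theta$.*

The echo assumption holds, for example, when all weighted degrees differ from $\lambda$ by a fixed fraction of $\lambda$ and all weights are sufficiently small compared with $\lambda$.

**Result 3 (Attainment):** *There are $k_0$, $\theta<1$ and $c,C>0$, depending only on $a$ and $\delta$, with the following property. Whenever $k_0\le k\le n^{1/3}$, there is a weighted graph on $N=2n+4$ nodes with a nonempty window, simple $\lambda_2$ and echo at most $\theta$ at the lower end. At that end,*
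$$ck\le\liminf\frac{\gamma_{\rm ad}}{\gamma_0}\le\limsup\frac{\gamma_{\rm fix}}{\gamma_0}\le Ck .$$

Taking $k=n^{1/3}$ shows that the exponent $1/3$ is sharp in both Results 1 and 2. Every smaller order of improvement also occurs.

### Interplay of Eigenvector Shape, Nonlinearity and Link Noise

**Role of the Eigenvector:** Put $m=\|u\|_\infty$. We will show that
$$\mathcal I\le\min\{\sqrt{\kappa N}\,m,\ \kappa^2/m^2\}. \tag{3}$$
Under the assumptions of Result 2, a flat eigenvector therefore allows only a constant improvement, and so does a localized one. The two bounds cross at $m\asymp N^{-1/6}$.

The mechanism is as follows. A rare, large fluctuation of a link kicks its two endpoints beyond the range of all other agents. The nonlinearity clips the kick, which biases the noise towards the critical mode. Peaks of $u$ widen the range, so kicks must be larger and hence rarer. If the peaks are too high, the noise on their own links is enough to destabilize the network.

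**Comparison with Linear Agents:** If $\lambda$ is simple, a first-order form of the standard linear criterion gives
$$\lim\frac{\gamma_{\rm lin}}{\gamma_0}=\frac{2\lambda}{(1-r)Q_4}\le\frac{2\kappa N}{1-r}. \tag{4}$$
On the graphs of Result 3, this limit has order $\min\{N,N^2/k^4\}$. It is of order $N$ for $k=k_0$, and of order $N^{2/3}$ for $k=n^{1/3}$. So testing every linear agent in the sector can greatly overestimate the tolerable noise.

**Comparison with the Riccati Condition:** The matrix condition behind the margin in [1] requires a Lyapunov function $z^\top Hz$ with $\delta^{-1}I\preceq H\prec\delta I$. Apply it at $z=u$ to the linear agent of slope $s$, with variances $\gamma\mu_e$. This gives $2g^2\gamma\lambda/\delta\le2\varepsilon\delta$. By (2), the full matrix condition improves on $\gamma_0$ by at most $\delta^2/(1-r)$ in the limit, on every graph. Result 3 exceeds it by a factor of order $N^{1/3}$.

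## Discussion

Near critical gain, the largest possible improvement of the margin of [1] has order $N^{1/3}$. This lies strictly between the constant available from the Riccati condition and the order $N$ suggested by linear agents. It is governed by the shape of the critical eigenvector, which the eigenvalues do not record.

The results have three restrictions. First, the gain tends to the end of the window before $N$ grows, and we do not determine the largest improvement at intermediate gains. Second, we do not know whether the two assumptions of Result 2 can be removed. Third, the thresholds are worst cases over the model class of [1]. The destabilizing noises are strongly skewed, and the fixed nonlinearity uses an unbounded synchronous orbit. At the upper end the kicks make a link weight briefly negative, while at the lower end all weights stay positive.

## Methods

Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ and may depend on the graph. The constants $c$ and $C$ depend only on $a$, $\delta$ and $\theta$. Let $P$ be the projection onto the $\lambda$-eigenspace, and write $y^\perp=y-Py$ for $y\in\mathbf 1^\perp$. For small $\varepsilon$, there is a fixed $\varrho<1$ with $\|By^\perp\|\le\varrho\|y^\perp\|$. All counterexamples have $\omega=0$.

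### Preliminary Estimates

**Eigenvector Bounds:** We have $Q_2=\lambda$, $L_{ii}\le\kappa\lambda$ and $\sum_e\mu_e\le\kappa\lambda N/2$. At a node with $|u_i|=m$, the eigenvalue equation gives
$$\sum_j\mu_{ij}|u_i-u_j|=\lambda m. \tag{5}$$
Hölder's inequality, applied to (5) and to $Q_2=\lambda$, gives
$$Q_p\ge\lambda\max\{m^p\kappa^{1-p},\ (\kappa N)^{1-p/2}\},\qquad p\ge2. \tag{6}$$
The case $p=3$ is (3). A weighted geometric mean of the two bounds in (3) gives $\mathcal I\le\kappa N^{1/3}$.

**Echo Bound:** The diagonal entries of $B_*$ are $1-\sigma g_*(L_{ii}-\lambda)$. Suppose their moduli are at most $b_0<1$. The off-diagonal part of each column has norm at most $g_*\sqrt{\lambda_N\max_e\mu_e}$, and $\|B_*\|\le1$ on $\mathbf 1^\perp$. Iterating on $\Pi e_i$ bounds the echo by
$$b_0+\frac2N+\frac{2g_*\sqrt{\lambda_N\max_e\mu_e}}{1-b_0}.$$
This proves the remark after Result 2.

**Linear Agents:** For slope $s$ and variances $\gamma\mu_e$, second moments evolve by
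$$X\mapsto BXB+g^2\gamma\sum_e\mu_e(\ell_e^\top X\ell_e)\ell_e\ell_e^\top .$$
This map is self-adjoint for the trace inner product. Its Rayleigh quotient at $uu^\top$ is $(1-\varepsilon)^2+g^2\gamma Q_4$. Hence $\gamma_{\rm lin}\le2\varepsilon/(g^2Q_4)$.

Conversely, let $\gamma=\Gamma\varepsilon$ with $g_*^2\Gamma Q_4<2$, and put $\alpha=\langle u,z\rangle$. For every slope in $[a-2r,a]$, after enlarging $\varrho<1$ if necessary, the expected change of $\alpha^2+\vartheta\|z\|^2$ is at most
$$-(2\varepsilon-\varepsilon^2)\alpha^2-\vartheta(1-\varrho^2)\|z^\perp\|^2+g^2\gamma\sum_e\mu_e\big((\nabla_eu)^2+2\vartheta\big)(\nabla_ez)^2 .$$
Use $(\nabla_ez)^2\le(1+\vartheta)\alpha^2(\nabla_eu)^2+O(\|z^\perp\|^2)$. Choosing first $\vartheta$ and then $\varepsilon$ small makes the form negative definite. With (2) and (6), this proves (4).

### Proof of Result 1

Put $y_t=\sigma^tz_t$. Let $\psi_t$ be any adapted, odd, admissible function, and let $\bar x_t$ be the mean of $x_t$. Up to an additive constant, choose $\phi_t(x)=(a-s)x+\sigma\psi_t(x-\bar x_t)$. This is admissible at both ends, and
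$$y_{t+1}=By_t-\Pi\psi_t(y_t)-\sigma gL_R(t)y_t .$$

**The Noise:** We use two kick sizes, $M_1=16\kappa$ and $M_2=8\sqrt\kappa\,N^{1/3}$. Set
$$\gamma=\frac{384\kappa^2N^{1/3}\varepsilon}{rg^2\lambda},\qquad p_{e,l}=\frac{g^2\gamma\mu_e}{2M_l^2},\qquad \sigma g\xi_e=\sum_{l=1}^2M_l(J_{e,l}-p_{e,l}).$$
The $J_{e,l}$ are independent Bernoulli variables with means $p_{e,l}$. The dispersion is at most $\gamma$.

For a unit $\lambda$-eigenvector $w$ with $m=\|w\|_\infty$, call $(e,l)$ *useful* if $M_l|\nabla_ew|\ge8m$. We claim that
$$\sum_{(e,l)\text{ useful}}\frac{\mu_e(\nabla_ew)^2}{M_l}\ge\frac{\lambda}{64\kappa^2N^{1/3}}. \tag{7}$$

Suppose $m\ge N^{-1/6}$. In (5), the links with $|\nabla_ew|<m/(2\kappa)$ contribute at most $\lambda m/2$. The other links at that node are useful for $l=1$, and their energy $\sum\mu_e(\nabla_ew)^2$ is at least $\lambda m^2/(4\kappa)$.

Suppose instead that $m<N^{-1/6}$. A link that is not useful for $l=2$ has $|\nabla_ew|<(\kappa N)^{-1/2}$. Such links carry at most half of the total energy $\lambda$. In both cases (7) follows.

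**The Nonlinearity:** At each even time $t$, take $\psi_t=0$, and put $w=Py_t$ and $m=\|w\|_\infty$. Call a pair useful if it is useful for $w/\|w\|$. Fix a small $h>0$ depending on the graph.

Suppose that $w\neq0$, that $\|y_t^\perp\|\le h\|w\|$, and that exactly one indicator equals one at time $t$, with $(e,l)$ useful. For small $h$ and $\varepsilon$,
$$\|y_{t+1}-w+M_l(\nabla_ew)\ell_e\|_\infty\le m .$$
Put $Y=M_l|\nabla_ew|\ge8m$. The endpoints of $e$ have opposite signs and moduli at least $Y-2m$. All other coordinates have modulus at most $2m$.

Let $\psi_{t+1}$ vanish on $[0,2m]$, rise with slope $2r$ until $2m+Y/2$, and then stay constant. This gives
$$-\psi_{t+1}(y_{t+1})=rM_l(\nabla_ew)\ell_e .$$
In every other situation, take $\psi_{t+1}=0$.

**Growth:** Write $\mathbb E_t$ for expectation given the past. The noise has mean zero. So when $\|y_t^\perp\|\le h\|w\|$, inequality (7) gives
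$$\mathbb E_t\langle w,y_{t+2}\rangle\ge\big((1-\varepsilon)^2+3\varepsilon-O(\varepsilon^2)\big)\|w\|^2 .$$
Otherwise the left side equals $(1-\varepsilon)^2\|w\|^2$, and $\|w\|\le\|y_t^\perp\|/h$. In both cases,
$$\mathbb E_t\|Py_{t+2}\|\ge(1+\varepsilon-O(\varepsilon^2))\|Py_t\|-O(\varepsilon)\|y_t^\perp\| .$$
Also $\mathbb E|\xi_e|=O(\varepsilon)$, and $\psi_{t+1}\ne0$ with probability $O(\varepsilon)$. Hence
$$\mathbb E_t\|y_{t+2}^\perp\|\le\varrho\|y_t^\perp\|+O(\varepsilon)\|y_t\| .$$
Thus $F_t=\mathbb E\|Py_t\|-\sqrt\varepsilon\,\mathbb E\|y_t^\perp\|$ satisfies $F_{t+2}\ge(1+\varepsilon/2)F_t$ for small $\varepsilon$. Starting from an eigenvector, the disagreement is unbounded in mean. Result 1 now follows from (2). ∎

### Proof of Result 2

Let $m_0>0$ be a small constant, depending only on $r$ and $\theta$, to be chosen below. If $m>m_0$, then (4) and (6) bound the ratio by a constant. This suffices, because $Q_3\le2m\lambda$ gives $\mathcal I\ge1/2$. Assume from now on that $m\le m_0$.

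**The Noise:** Put
$$\eta=\frac{1-\theta}{8},\qquad Y=\frac{2m}{\eta},\qquad d=2rm,\qquad q=1+\varepsilon,\qquad\gamma=\frac{2\varepsilon Y^2}{g^2dQ_3}.$$
Links with $\nabla_eu=0$ receive no noise. Orient the others so that $\nabla_eu>0$, and set
$$\sigma g\xi_e(t)=\frac{Y}{\nabla_eu}(J_{e,t}-p_e),\qquad p_e=\frac{g^2\gamma\mu_e(\nabla_eu)^2}{Y^2}.$$
The $J_{e,t}$ are independent Bernoulli variables with means $p_e$. We call $J_{e,t}=1$ a *kick*. The dispersion is at most $\gamma$, and
$$d\sum_ep_e\nabla_eu=2\varepsilon. \tag{8}$$
By (2), $\gamma/\gamma_0\to4\mathcal I/(r(1-r)\eta^2)$. It remains to find a fixed $\phi$ for which the network is not MSS.

**The Nonlinearity:** Let $\psi$ be odd. Let it vanish on $[0,(1-4\eta)Y]$, rise with slope $r$ until $(1-3\eta)Y$, and equal $d$ thereafter.

Choose $A$ with $\max\{1,a-2r\}<A<a$, and take $\varepsilon$ so small that $q<A$. With $c_t=c_0A^t$, define
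$$f(c_t+x)=c_{t+1}+sx-\sigma q^t\psi(x/q^t),\qquad |x|\le2Yq^t,\quad t\ge0 .$$
Put $f(x)=Ax$ for $x\le0$, and interpolate linearly in the gaps.

For large $c_0$ the intervals are disjoint. On the $t$-th interval, $|f(x)-Ax|=O(q^t)$, while the adjacent gaps have lengths of order $c_0A^t$. The slopes in the gaps are therefore $A+O(1/c_0)$. So $\phi(x)=ax-f(x)$ is admissible.

Write $x_t=c_t\mathbf 1+(\sigma q)^ty_t$ and start from $y_0=u$. While $\|y_t\|_\infty\le2Y$,
$$qy_{t+1}=By_t-\psi(y_t)-\sum_e(J_{e,t}-p_e)\,Y\frac{\nabla_ey_t}{\nabla_eu}\,\ell_e. \tag{9}$$

Call $y$ *ready* if $y\perp\mathbf 1$, $|\langle u,y\rangle-1|\le\eta/2$ and $\|y^\perp\|\le\sqrt\varepsilon$. Let $T=\lceil1/\varepsilon\rceil$.

*Claim.* From any ready state, with probability at least $1/2$, the solution of (9) obeys $\|y_t\|_\infty\le2Y$ for $T$ steps and is then ready again.

Since $q^T\ge2$, the claim gives $\mathbb E\|z_{jT}\|^2\ge2^{-j}4^{j-1}\to\infty$, which proves Result 2.

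To prove the claim, define $\hat y_t$ from the same initial state by replacing $-\psi(y_t)$ in (9) with $d\sum_eJ_{e,t-1}\ell_e$, where $J_{e,-1}=0$. Then $\hat y_t\perp\mathbf 1$. Put $\alpha_t=\langle u,\hat y_t\rangle$. We control $\hat y$ and then show that it solves (9).

**Isolated Kicks:** Each $p_e$ is $O(\varepsilon)$, so the expected number of kicks in $T$ steps is $O(1)$. Hence, with probability at least $3/4$ for small $\varepsilon$, two things hold:

- the number of kicks is at most a constant depending on the graph;
- the kicks are more than $2\sqrt T$ steps from each other and from the times $0$ and $T$.

Call this event $G$.

On $G$ we have $\hat y_t=O(1)$. Indeed, apart from each kick and the step after it, a step multiplies the norm by at most $1+O(\varepsilon)$. At those ordinary steps we also have $\|\hat y_{t+1}^\perp\|\le\varrho\|\hat y_t^\perp\|+O(\varepsilon)$. Consequently:

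- $\|\hat y_t^\perp\|=O(\varepsilon)$ at the kick times and at time $T$;
- $\sum_{t\le T}\|\hat y_t^\perp\|=O(1)$;
- $\|\hat y_t^\perp\|=O(\sqrt\varepsilon)$ except during the $\sqrt T+1$ steps after a kick.

**The Critical Mode:** Put $\beta=(1-\varepsilon)/q$ and
$$D_t=\sum_e(J_{e,t}-p_e)(d-Y\alpha_t)\nabla_eu .$$
Project the recursion onto $u$ and use (8). On $G$ this gives
$$\Big|\alpha_t-1-\beta^t(\alpha_0-1)-q^{-1}\sum_{j<t}\beta^{t-1-j}D_j\Big|\le2md+O(\varepsilon). \tag{10}$$
The term $2md$ accounts for a kick at time $t-1$, whose correction has not yet been applied. The one-step delays of the earlier corrections, and the terms involving $\hat y^\perp$, contribute $O(\varepsilon)$.

Let $t_*$ be the first time at which $|\alpha_t-1|>\eta$. Before $t_*$, equation (8) gives
$$\mathbb E_tD_t^2\le4Y^2\cdot2m\sum_ep_e\nabla_eu=\frac{32m^2\varepsilon}{r\eta^2}.$$
Also $2\le\beta^{-T}\le8$ for small $\varepsilon$. The martingale $Z_t=\sum_{j<\min(t,t_*)}\beta^{-j-1}D_j$ therefore has $\mathbb EZ_T^2\le Cm^2$.

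Choose $m_0$ so that $2md\le\eta/16$ and, by Doob's inequality, $\max_{t\le T}|Z_t|\le\eta/8$ with probability at least $3/4$. On this event and $G$, (10) gives
$$|\alpha_t-1|\le\beta^t\eta/2+\eta/4\qquad\text{for }t\le\min(t_*,T).$$
Hence $t_*>T$, and $\hat y_T$ is ready.

**Consistency:** Suppose a kick occurs on $e$ at time $t$. Then
$$\hat y_{t+1}=\alpha_tu-\alpha_tY\ell_e+o(1),\qquad\|\alpha_tu\|_\infty\le\eta Y .$$
The two endpoints lie beyond $\pm(1-3\eta)Y$, and $\psi$ vanishes at every other coordinate. So $-\psi(\hat y_{t+1})=d\ell_e$.

For $1\le j\le\sqrt T$,
$$\hat y_{t+1+j}=\alpha_tu-\alpha_tYB_*^j\ell_e+dB_*^{j-1}\ell_e+o(1).$$
By the echo assumption, its sup norm is at most $(\theta+3\eta)Y+o(1)<(1-4\eta)Y$. So $\psi$ vanishes there. At all remaining times, $\hat y_t=\alpha_tu+o(1)$, and $\psi$ vanishes again.

Thus $\hat y$ solves (9), with $\|\hat y_t\|_\infty\le2Y$. This proves the claim. ∎

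### Proof of Result 3

**The Graph:** Take two *bulk* classes $X_\pm$ of $n$ nodes and two *peak* classes $S_\pm$ of two nodes. Put $\Lambda=1-1/k$ and $\chi=\Lambda/2+(k-1)/n$. Assign the weights

- $2/n$ within each of $X_+$ and $X_-$;
- $\chi/n$ between $X_+$ and $X_-$;
- $1/n$ between $S_+$ and $X_+$, and between $S_-$ and $X_-$;
- $1$ within each of $S_+$ and $S_-$.

Then add $\Omega/N$ to every pair of nodes. Here $\Omega\ge3(a-1)$ is a constant so large that
$$\nu:=(a-1)\big(\kappa-(\Omega+3)/\Omega\big)>0 .$$
Note that $\nu<2$. We take $k_0\ge20$ sufficiently large.

Let $u$ equal $\pm b$ on $X_\pm$ and $\pm m$ on $S_\pm$, with $m=kb$ and $\|u\|=1$. Then $b\asymp n^{-1/2}$ and $m^2\le1/k$. The eigenvalues of $L-\Omega I$ on $\mathbf 1^\perp$ are:

- $\Lambda$, with eigenvector $u$;
- $1+2k/n$ and $1+2/n$, on the other vectors that are constant on each class;
- $2+\chi+2/n$, on zero-sum vectors supported in one bulk class;
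- $3$, on zero-sum vectors supported in one peak class.

So $\lambda_2=\Omega+\Lambda$ is simple and $\lambda_N=\Omega+3$. At the lower end, $c\le g_*\le1/3$. On $\mathbf 1^\perp$ we have $(-1+\nu+2r)I\preceq B_*\preceq I$, so the window is nonempty. The eigenvalues of $B_*$ of the last two types lie in $[0,1-g_*]$.

Write $e_i=\hat e_i+\bar e_i$, where $\bar e_i$ is the average of the coordinate vectors in the class of $i$. Each $\hat e_i$ is an eigenvector of one of the last two types.

The iterates $B_*^j(\bar e_i-\bar e_{i'})$ are constant on classes and have nonincreasing norm. Their entries are therefore at most $Cn^{-1/2}$ on the bulk, and at most $1/2+Cn^{-1/2}$ on the peaks. For a link joining $S_+$ to $S_-$, the latter bound uses antisymmetry under exchange of the two sides. Since $\hat e_i$ has entries $\pm1/2$ when $i$ is a peak, the echo is at most $1-g_*/2+Cn^{-1/2}\le1-g_*/4$.

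The links between $X_+$ and $X_-$ give $Q_3\ge cb$, so $\mathcal I\le Ck$. Result 2 now gives the upper bound. Summing over links also gives $Q_4\asymp b^2+m^4$, as used after (4). It remains to prove the lower bound.

**An Extremal Function:** Consider noise-free orbits at the critical gain,
$$z_{t+1}=B_*z_t-w_t,\qquad w_t=\Pi\phi_t(z_t),\qquad z_t\in\mathbf 1^\perp,$$
with arbitrary admissible $\phi_t$. The difference of two orbits with the same $\phi_t$ satisfies
$$\Delta_{t+1}=(B_*-\Pi D_t)\Delta_t,$$
where $D_t$ is now a diagonal matrix of secant slopes in $[0,2r]$.

On $\mathbf 1^\perp$, the matrix $U=B_*-\Pi D_t$ is symmetric with spectrum in $[-1+\nu,1]$. So $\|\Delta_t\|$ is nonincreasing, and $I-U^2\succeq\nu(I-U)$. Comparing with the zero orbit gives
$$\|z_t\|^2-\|z_{t+1}\|^2\ge\nu\big(z_t^\top(I-B_*)z_t+\langle w_t,z_t\rangle\big),\qquad\|w_t\|^2\le2r\langle w_t,z_t\rangle. \tag{11}$$
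In particular, $z_t^\perp\to0$. Define
$$V(z)=\sup_{(\phi_t)}\ \lim_{t\to\infty}\|z_t\|,\qquad z_0=z .$$
The function $V$ is 1-Lipschitz and nonincreasing along orbits. Rescaling the $\phi_t$ shows that $V(\rho z)=|\rho|V(z)$. Also $|\langle u,z\rangle|\le V(z)\le\|z\|$. Put $R(z)=V(z)^2-\langle u,z\rangle^2\ge0$.

The next three steps show that $R$ vanishes near $u$ and grows slowly along bulk links.

**Step 1: a bulk kick leaves little behind.** Let $e=(i,i')$ join two bulk nodes, and let $\Delta_0=\rho\ell_e$. If $b_1$ is the bulk eigenvalue of $B_*$, then
$$\big\|(B_*-\Pi D_t)\hat e_i-(b_1-(D_t)_{ii})\hat e_i\big\|\le2rn^{-1/2}.$$
Moreover $|b_1-(D_t)_{ii}|\le1-\min\{g_*,\nu\}$. Summing a geometric series gives
$$\Delta_t=\pi_t+\zeta_t,\qquad\|\pi_t\|_\infty\le|\rho|,\quad\pi_t\to0,\quad\|\zeta_t\|\le C_1b|\rho|, \tag{12}$$
where $\pi_t$ is supported on $\{i,i'\}$ and $C_1\ge2$ is a constant. In particular,
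$$V(u+\rho\ell_e)\le1+C_1b|\rho| .$$

**Step 2: the peaks prevent a useful bias.** Put $h=\sqrt{mb/8}$. Suppose $z=u+\pi+\zeta$, where $\|\zeta\|\le h$, and $\pi$ is supported on two bulk nodes with $\|\pi\|_\infty\le m/2$. We claim that every admissible $\phi$ satisfies
$$\langle u,\Pi\phi(z)\rangle\ge4h\|\Pi\phi(z)\|. \tag{13}$$
Since $\Pi\phi(z)=\int\phi'(x)\,\Pi\mathbf 1_{\{z>x\}}\,dx$, it suffices to prove the inequality for each level set $E=\{i:z_i>x\}$.

Let $x\ge0$ and let $E$ be nonempty. The largest coordinate of $z$ lies in $S_+$, so $E$ meets $S_+$. It misses $S_-$ and contains at most $2+h^2/b^2$ nodes of $X_-$. Hence
$$\sum_{i\in E}u_i\ge m-b+b|E|-2b\Big(2+\frac{h^2}{b^2}\Big)\ge\frac m2+b|E|\ge4h\sqrt{|E|}\ge4h\|\Pi\mathbf 1_E\| .$$
For $x<0$, apply the same argument to the complement, with signs reversed. This proves (13).

**Step 3: the peaks cannot be removed cheaply.** Put $h_1=\nu h^2/4\le h/2$ and $c_1=\nu/(32C_1)$. We claim that $R(u+\Delta_0)=0$ in each of two cases:

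- $\|\Delta_0\|\le h_1$;
- $\Delta_0=\rho\ell_e$ for a link $e$ joining bulk nodes, with $|\rho|\le c_1m$.

Fix $(\phi_t)$. Let $z_t$ start from $u+\Delta_0$, and let $\tilde z_t$ start from $u$. In both cases $z_t-\tilde z_t=\pi_t+\zeta_t$, with $\pi_t$ as in Step 2, $\pi_t\to0$ and $\|\zeta_t\|\le h_1$. Also $|\langle u,\Delta_0\rangle|\le h_1$.

If $\lim\|\tilde z_t\|\le1-2h_1$, then $\lim\|z_t\|\le1-h_1\le\langle u,z_0\rangle$.

Otherwise, (11) gives $\sum_t\langle\tilde w_t,\tilde z_t\rangle\le4h_1/\nu=h^2$. As long as $\|\tilde z_t-u\|\le h/2$, inequality (13) gives $\langle\tilde w_t,\tilde z_t\rangle\ge3h\|\tilde w_t\|$. By induction,
$$\|\tilde z_t-u\|\le\sum_{j<t}\|\tilde w_j\|\le h/3\qquad\text{for all }t .$$
So (13) applies to every $z_t$. It follows that $\langle u,z_t\rangle$ is nonincreasing, and it is positive by the form of $z_t$. Since $z_t^\perp\to0$, we again obtain $\lim\|z_t\|\le\langle u,z_0\rangle$. This proves the claim.

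**The Cost of a Kick:** Steps 1 and 3 give
$$R(u+\rho\ell_e)\le\Theta_e\rho^2\qquad\text{for all }\rho, \tag{14}$$
with $\Theta_e=C/k$ for links joining bulk nodes. Indeed, $R$ vanishes for $|\rho|\le c_1m$, and otherwise $R\le C(b|\rho|+b^2\rho^2)\le C(b/m)\rho^2$.

For links meeting a peak, $V(z)\le\|z\|$ gives (14) with $\Theta_e=2$. These links have total weight at most $C$. Since $m^2\le1/k$,
$$Q_4+\sum_e\mu_e(\nabla_eu)^2\Theta_e+\frac{2\lambda_N}{k}\le\frac{C_2}{k} \tag{15}$$
for a constant $C_2$.

**Mean Square Decay:** Put
$$W(z)=V(z)^2+\frac{\|z\|^2}{k},\qquad\gamma=\frac{k\varepsilon}{C_2g_*^2}.$$
Without additive noise, one step of the network is
$$z^+=p-\frac{\varepsilon}{\lambda_2}Lz-g\sum_e\xi_e(\nabla_ez)\ell_e,\qquad p=B_*z-\Pi\phi(z),$$
where the mean state has been absorbed by translating $\phi$. We claim that, for small $\varepsilon$,
$$\mathbb EW(z^+)\le W(z)-\varepsilon/2 \tag{16}$$
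for every unit $z$, every admissible $\phi$ and every noise of dispersion at most $\gamma$.

Suppose (16) fails along a sequence $\varepsilon\to0$. Since $\mathbb E\|z^+-p\|^2=O(\varepsilon)$, we have $W(p)\ge W(z)-o(1)$. But $V(p)\le V(z)$, so $\|p\|\to1$. By (11), after passing to a subsequence and changing sign if necessary, $z\to u$ and $p\to u$. Therefore
$$\mathbb E\langle u,z^+\rangle^2\le V(z)^2-2\varepsilon+g^2\gamma Q_4+o(\varepsilon). \tag{17}$$
The noise-free step is nonexpansive inside the window, so
$$\mathbb E\|z^+\|^2\le1+2g^2\gamma\lambda_N. \tag{18}$$

By Step 3, there is a fixed $\xi_0>0$ such that, far enough along the sequence, $R(z^+)=0$ whenever all $|\xi_e|\le\xi_0$. Thus
$$\mathbb ER(z^+)\le\sum_e\mathbb E\big[R(z^+);\ |\xi_e|>\xi_0\big].$$
Put $z^e=u-g\xi_e(\nabla_eu)\ell_e$. On the event $|\xi_e|>\xi_0$, independence of the links gives
$$\mathbb E\big[\|z^+-z^e\|^2\mid\xi_e\big]=o(1)\,\xi_e^2 .$$
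Also $\|z^e\|=O(|\xi_e|)$ on this event, and $|R(y)-R(y')|\le2(\|y\|+\|y'\|)\|y-y'\|$. By (14),
$$\mathbb ER(z^+)\le g^2\gamma\sum_e\mu_e(\nabla_eu)^2\Theta_e+o(\varepsilon). \tag{19}$$
Combining (15) with (17)–(19) gives $\mathbb EW(z^+)\le W(z)-\varepsilon+o(\varepsilon)$. This contradicts the choice of the sequence and proves (16).

The function $W$ is homogeneous of degree two, with $\|z\|^2/k\le W(z)\le2\|z\|^2$. So (16) gives exponential mean square decay for every adapted nonlinearity. Since $\sqrt W$ is Lipschitz, Young's inequality shows that additive noise contributes only a term $K\omega^2$. Hence $\gamma_{\rm ad}\ge k\varepsilon/(C_2g_*^2)$ for small $\varepsilon$, and (2) completes the proof. ∎

## References

1. Diwadkar, A. & Vaidya, U. Limitations and tradeoffs in synchronization of large-scale networks with uncertain links. arXiv:1409.3249 (2014).
2. Pecora, L. M. & Carroll, T. L. Master stability functions for synchronized coupled systems. *Phys. Rev. Lett.* **80**, 2109–2112 (1998).
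3. Porfiri, M. A master stability function for stochastically coupled chaotic maps. *Europhys. Lett.* **96**, 40014 (2011).
4. Elia, N. Remote stabilization over fading channels. *Syst. Control Lett.* **54**, 237–249 (2005).
5. Patterson, S. & Bamieh, B. Distributed consensus with link failures as a structured stochastic uncertainty problem. In *Proc. Allerton Conf.* (2008).
6. Li, Z. & Chen, J. Robust consensus for multi-agent systems communicating over stochastic uncertain networks. arXiv:1703.09877 (2017).
7. Diwadkar, A. & Vaidya, U. Synchronization in large-scale nonlinear network systems with uncertain links. arXiv:1409.3254 (2014).
8. Hindes, J., Jacquod, P. & Schwartz, I. B. Network desynchronization by non-Gaussian fluctuations. arXiv:1904.12174 (2019).
9. Koloskova, A., Hendrikx, H. & Stich, S. U. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *Proc. Mach. Learn. Res.* **202**, 17343–17363 (2023).
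10. Seiler, P. & Carrasco, J. Construction of periodic counterexamples to the discrete-time Kalman conjecture. *IEEE Control Syst. Lett.* **5**, 1291–1296 (2021).
11. Barabanov, N. E. Lyapunov indicator of discrete inclusions, I. *Autom. Remote Control* **49**, 152–157 (1988).
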